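\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\xd}{\boldsymbol{x}^{\Diamond}}
\newcommand{\xs}{\boldsymbol{x}^{\star}}
\newcommand{\sd}{\sigma^{\Diamond}}
\newcommand{\Ep}{\mathbb{E}^{+}}
\newcommand{\T}{^{\mathrm{T}}}

\begin{document}

\title{Recognizing the solution of sensor network localization:\\ A short proof of the equilibrium condition and its exact scope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sensor network localization (SNL), the positions of non-anchor nodes are recovered from anchor positions and measured distances. Xu, Chen, Hong, Fidan, Parisini, and Johansson model this task as a non-convex potential game. Their main theorem says that a profile is the global Nash equilibrium (NE) if and only if it extends to a stationary point of a complementary function and satisfies a duality relation. We derive this criterion from one inequality: a convex function is no larger at a stationary point than at the true positions. The proof uses no conjugate function, saddle-point argument, or rigidity. The equilibrium so characterized is the one minimizing the potential, which Xu et al.\ take to be the only NE. Whenever it is the only NE, their statement follows as written. We also show that a generic five-node network with a complete graph can have a second NE, at which the criterion fails. The ``only if'' part is therefore false if it is read as a claim about every NE.
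\end{abstract}

\section{Introduction}

The data gathered by a wireless sensor network are of little use unless one knows where they were measured \cite{akyildiz,mao}. Usually a few nodes, the anchors, know their positions, and nodes within radio range of each other measure their distance. Sensor network localization (SNL) asks for the positions of the remaining nodes.

\subsection{Motivations and Challenges}

Xu et al.\ \cite{xu} treat the non-anchor nodes as players, each minimizing the squared errors in its own squared distances. The resulting potential game is non-convex, so a stationary profile need not be a Nash equilibrium (NE). Their main theorem \cite[Theorem~1]{xu} gives a necessary and sufficient condition for ``the global NE'' in terms of an auxiliary dual variable. Both of their algorithms rely on it to test their output.

The proof in \cite{xu} passes through a canonical transformation, Legendre conjugates, the chain rule, and a saddle-point inequality. It also uses \cite[Proposition~1(ii)]{xu}, which asserts that the true position profile is the only NE. A self-contained proof cannot borrow that assertion, and we shall see that it can fail.

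\subsection{Contributions}

This paper reproves \cite[Theorem~1]{xu} and determines how far it holds.
\begin{enumerate}[(i)]
\item We show in a few lines that the condition of \cite{xu} holds exactly at the NE that minimize the potential, that is, at the solutions of the SNL problem (Theorem~\ref{main}). No assumption on the graph is needed.
\item We deduce the ``if'' part of \cite[Theorem~1]{xu} for every network, and the whole statement for every network with a unique NE, which its wording presupposes (Corollary~\ref{verbatim}).
\item We show that the rigidity assumption of \cite{xu} does not make the NE unique, and that the ``only if'' part is false for arbitrary NE (Proposition~\ref{example}).
\end{enumerate}
The convergence results of \cite{xu} are not treated here.

\subsection{Related work}

\noindent\textbf{Game-based approaches to SNL}
Potential games were developed by Monderer and Shapley \cite{monderer}. For the SNL game, sufficiency of the condition appeared in \cite{xuecc}, and necessity was added in \cite{xu}. Uniqueness of the NE is also asserted in \cite[Lemma~1]{xuecc} and \cite[Theorem~1]{xunoisy}, and our example applies to these statements too.

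\noindent\textbf{Handling non-convexity in SNL}
Complementary functions go back to Gao and Strang \cite{gaostrang} and were applied to SNL by Ruan and Gao \cite{ruan}. The shortest earlier argument we know for sufficiency in this framework is the one written out, for unconstrained problems, by Z\u{a}linescu \cite[Proposition~2]{zalinescu}. Remark~\ref{compare} compares it with ours.

Our main step adapts an idea from formation control. There, the matrix of edge errors at an incorrect equilibrium is shown to have a negative eigenvalue by testing it on the desired formation; see \cite{park} and \cite[Lemma~9]{kwon}. The quadratic form involved is Connelly's stress energy \cite{connelly}. We observe that the same test, carried out with anchors and convex constraints, replaces the duality theory in \cite{xu}.

\noindent\textbf{Spurious minimizers in SNL}
Localization costs can have non-global local minimizers even on complete graphs, with anchors \cite{lei} or without them \cite{song,criscitiello}. This alone does not give a second NE, since an NE must also withstand large unilateral moves. Like the example in \cite{criscitiello}, ours has two coincident nodes and survives perturbation.

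\subsection{Outline}

Section~II collects the preliminaries, and Section~III describes the game. Section~IV proves the criterion, Section~V gives the counterexample, and Section~VI concludes. Auxiliary proofs are in the appendices.

\section{Preliminaries}

\noindent\textbf{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{col}\{\cdot\}$ for a stacked vector, and $P\succeq0$ when $P$ is positive semidefinite.

\noindent\textbf{Convex Analysis}
A differentiable convex function $f$ lies above its tangent planes. Hence
\begin{equation}\label{tangent}
\nabla f(u)\T(v-u)\ge0\quad\Longrightarrow\quad f(u)\le f(v).
\end{equation}

\noindent\textbf{Graph Theory}
A placement of the nodes of a graph in $\mathbb{R}^n$ is \emph{generic} if its coordinates satisfy no nonzero polynomial with rational coefficients. Generic placements are dense, because the others form a countable union of null sets. A graph is \emph{generically globally rigid} if any placement with the same edge lengths as a generic one agrees with it in all pairwise distances. Complete graphs clearly have this property.

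\noindent\textbf{Game Theory}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i$ to minimize $J_i(x_i,\bx_{-i})$, where $\bx_{-i}$ lists the choices of the others. Put $\bx=\operatorname{col}\{x_1,\dots,x_N\}$ and $\bO=\prod_i\Omega_i$.

\begin{definition}[NE]\label{ne}
A profile $\xd\in\bO$ is an NE if, for each $i$, the point $x_i^{\Diamond}$ minimizes $J_i(\cdot,\xd_{-i})$ over $\Omega_i$.
\end{definition}

\begin{definition}[potential game]
A game is a potential game with potential $\Phi$ if $\Phi-J_i$ is independent of $x_i$ for each $i$. We call an NE \emph{optimal} if it minimizes $\Phi$ over $\bO$.
\end{definition}

\section{Problem formulation}

This section restates the model of \cite{xu}, with one notation for both kinds of measured edges.

\subsection{Sensor network localization problem}

The network has non-anchor nodes $1,\dots,N$ and anchors $N+1,\dots,N+M$, with true positions $x_i^\star\in\mathbb{R}^n$. Two nodes are adjacent in the undirected graph $\mathcal{G}$ if their distance is at most $R_s$ or if both are anchors. Let $\mathcal{E}_0$ be the set of edges with at least one non-anchor end, each counted once, and let $q=|\mathcal{E}_0|$. The measurements $d_{ij}=\|x_i^\star-x_j^\star\|$ are exact.

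For a profile $\bx\in\mathbb{R}^{nN}$, put $x_l=x_l^\star$ at every anchor $l$ and define the residuals
\begin{equation*}
r_{ij}(\bx)=\|x_i-x_j\|^2-d_{ij}^2,\qquad r=\operatorname{col}\{r_{ij}\}_{ij\in\mathcal{E}_0}.
\end{equation*}
The SNL problem is to solve
\begin{equation}\label{snl}
r(\bx)=0.
\end{equation}
The true profile $\xs$ is a solution. The next assumption serves only to make it the sole solution.

\begin{assumption}\label{rigid}
$\mathcal{G}$ is generically globally rigid, the true placement is generic, and $M\ge n+1$.
\end{assumption}

The first clause is \cite[Assumption~1]{xu}. The other two are the usual accompanying hypotheses, left implicit there. The following lemma is standard \cite{eren}, and Appendix~\ref{app-lemma} recalls its proof.

\begin{lemma}\label{unique}
Under Assumption~\ref{rigid}, the only solution of \eqref{snl} is $\xs$.
\end{lemma}

\subsection{Potential game formulation}

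The players of the game $G$ are the non-anchor nodes. Each $\Omega_i\subset\mathbb{R}^n$ is convex and compact and contains $x_i^\star$, as it must in \cite{xu}, where $\xs$ is an NE. The payoffs and the network cost are
\begin{equation*}
J_i(\bx)=\sum_{j:\,ij\in\mathcal{E}_0}r_{ij}(\bx)^2,\qquad \Phi(\bx)=\|r(\bx)\|^2 .
\end{equation*}
The following facts are immediate; see Appendix~\ref{app-prop}.

\begin{proposition}\label{potential}
$G$ is a potential game with potential $\Phi$. Its optimal NE are exactly the solutions of \eqref{snl} in $\bO$.
\end{proposition}

In \cite{xu}, ``the global NE'' is introduced by Definition~\ref{ne} and then identified with $\xs$, the optimal NE. Keeping the two notions apart leads to two questions.

\begin{problem}
(i) Which stationarity condition characterizes an optimal NE? (ii) Does the same condition hold at every NE?
\end{problem}

\section{Derivation of the equilibrium condition}

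We first state the condition of \cite{xu} and then prove that it answers Problem~1(i).

\subsection{Dealing with non-convexity}

\noindent\textbf{Step 1}
In terms of residuals, the complementary function of \cite{xu} is
\begin{equation*}
\Gamma(\bx,\sigma)=\sigma\T r(\bx)-\tfrac14\|\sigma\|^2,\qquad\sigma\in\mathbb{R}^q,
\end{equation*}
with gradients
\begin{equation}\label{grad}
\nabla_{\bx}\Gamma=\sum_{ij\in\mathcal{E}_0}\sigma_{ij}\nabla r_{ij}(\bx),\qquad
\nabla_\sigma\Gamma=r(\bx)-\tfrac12\sigma .
\end{equation}
The duality relation of \cite{xu} requires $\sd_{ij}$ to be the derivative of $(\xi-d_{ij}^2)^2$ at $\xi=\|x_i^\Diamond-x_j^\Diamond\|^2$ for every $ij\in\mathcal{E}_0$. In other words,
\begin{equation}\label{dual}
\sd=2r(\xd).
\end{equation}

\noindent\textbf{Step 2}
As $\Gamma$ is quadratic in $\bx$, its Hessian $P(\sigma)=\nabla^2_{\bx}\Gamma$ depends only on $\sigma$. The dual domain in \cite{xu} is
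\begin{equation*}
\Ep=\Theta^*\cap\{\sigma:P(\sigma)\succeq0\},
\end{equation*}
where $\Theta^*$ is the range of the duality map and contains $2r(\bx)$ for every $\bx\in\bO$. Since $r(\xs)=0$ and $P(0)=0$, we have
\begin{equation}\label{domain}
0\in\Ep,\quad\text{and }\sigma\T r(\cdot)\text{ is convex for all }\sigma\in\Ep .
\end{equation}
Nothing else about $\Ep$ will be used. A pair $(\xd,\sd)\in\bO\times\Ep$ is a \emph{stationary point} of $\Gamma$ if
\begin{subequations}\label{stat}
\begin{align}
\nabla_{\bx}\Gamma(\xd,\sd)\T(\bx-\xd)&\ge0,&&\forall\bx\in\bO,\label{stata}\\
\nabla_{\sigma}\Gamma(\xd,\sd)\T(\sigma-\sd)&\le0,&&\forall\sigma\in\Ep.\label{statb}
\end{align}
\end{subequations}
These are the normal-cone inclusions of \cite{xu}, written as inequalities.

\begin{theorem}\label{main}
A profile $\xd\in\bO$ is an optimal NE of $G$ if and only if the following holds:
\begin{itemize}
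\item[(C)] there is $\sd\in\Ep$ such that $(\xd,\sd)$ is a stationary point of $\Gamma$ satisfying \eqref{dual}.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
By Proposition~\ref{potential}, we must show that (C) is equivalent to $r(\xd)=0$.

If $r(\xd)=0$, take $\sd=0$. Then \eqref{dual} holds and both gradients in \eqref{grad} vanish.

Conversely, assume (C). The function $f=(\sd)\T r$ is convex by \eqref{domain}, and its gradient is $\nabla_{\bx}\Gamma(\cdot,\sd)$. By \eqref{dual}, \eqref{stata} at $\bx=\xs$, and \eqref{tangent},
\begin{equation}\label{key}
2\|r(\xd)\|^2=f(\xd)\le f(\xs)=0.
\end{equation}
Hence $r(\xd)=0$. \hfill$\square$

\begin{remark}\label{compare}
The canonical duality argument, in the concise form of \cite[Proposition~2]{zalinescu}, is the chain
\begin{equation*}
\Phi(\xd)=\Gamma(\xd,\sd)\le\Gamma(\bx,\sd)\le\Phi(\bx).
\end{equation*}
Its first link is the Fenchel--Young equality, and its last is the Fenchel--Young inequality. The proof above keeps only the middle link, at the single point $\xs$. It never compares $\Gamma$ with $\Phi$, and its sufficiency part uses neither \eqref{statb} nor the conjugate term $\frac14\|\sigma\|^2$. The saving comes from the exact measurements assumed in \cite{xu}. The longer chain has the merit of applying to noisy data as well.
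\end{remark}

\subsection{Consequences}

The next corollary translates Theorem~\ref{main} into the wording of \cite[Theorem~1]{xu}. Both corollaries of this subsection are proved in Appendix~\ref{app-cor}.

\begin{corollary}\label{verbatim}
$\ $
\begin{enumerate}[i)]
\item Every profile satisfying (C) is an NE.
\item Under Assumption~\ref{rigid}, (C) holds if and only if $\xd=\xs$.
\item If $G$ has a unique NE, then $\xd$ is that NE if and only if (C) holds.
\end{enumerate}
\end{corollary}

The same argument covers the box domain of \cite[Corollary~1]{xu} and determines the dual variable.

\begin{corollary}\label{box}
Theorem~\ref{main} remains true with $[0,W]^q$ in place of $\Ep$, for any $W>0$. On either domain, every stationary point of $\Gamma$ has $\sd=0$.
\end{corollary}

Thus checking the duality relation at a stationary point amounts to checking the distance equations \eqref{snl}.

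\section{A network with a second equilibrium}

By Theorem~\ref{main}, condition (C) holds at every NE of a given game precisely when every NE is optimal. We now show that Assumption~\ref{rigid} does not ensure this, so the answer to Problem~1(ii) is no.

Take $n=2$, $N=2$, $M=3$, $R_s=3$, and $\Omega_1=\Omega_2=[-3,3]^2$, with true positions
\begin{equation}\label{data}
\begin{gathered}
x_1^\star=x_2^\star=(0,2),\\
x_3^\star=(1,0),\quad x_4^\star=(-1,0),\quad x_5^\star=(0,1).
\end{gathered}
\end{equation}
All distances are at most $\sqrt5<R_s$, so $\mathcal{G}$ is complete. A player at $w$ incurs on its anchor edges the cost
\begin{align*}
g(w)={}&(\|w-x_3^\star\|^2-5)^2+(\|w-x_4^\star\|^2-5)^2\\
&+(\|w-x_5^\star\|^2-1)^2 .
\end{align*}
If the other player stands at $y=(0,-1)$, the total payoff is
\begin{equation}\label{sos}
g(w)+\|w-y\|^4=27+4(\|w\|^2-1)^2+2\|w-y\|^2 .
\end{equation}
Indeed, for $w=(s,t)$ both sides expand to $4\|w\|^4-6\|w\|^2+4t+33$.

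Since $\|y\|=1$, the right side of \eqref{sos} has $y$ as its only minimizer in the whole plane. Hence $\bx^\circ=\operatorname{col}\{y,y\}$ is an NE, although $\Phi(\bx^\circ)=54$. The failure of (C) can also be seen directly. Relation \eqref{dual} forces the values $-6,-6,6$ on the anchor edges of each player and $0$ on the edge between the players, so $P(\sd)=-12I_4$.

The placement \eqref{data} is not generic, but the second NE persists when the nodes are moved slightly. This is proved in Appendix~\ref{app-example}.

\begin{proposition}\label{example}
For every placement sufficiently close to \eqref{data}, the graph $\mathcal{G}$ is complete and $G$ has an NE that violates (C). In particular, this happens for networks satisfying Assumption~\ref{rigid}.
\end{proposition}

\begin{remark}
The proof of \cite[Proposition~1(ii)]{xu} identifies the NE of a potential game with the global minimizers of its potential. Every minimizer is an NE, but the converse fails. At $\bx^\circ$ the two players would gain by moving to $(0,2)$ together, while neither gains by moving alone.
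\end{remark}

\section{Concluding Remarks}

We have obtained the equilibrium criterion of \cite{xu} from the single inequality \eqref{key}. On any graph, the criterion characterizes the solutions of the SNL problem, and hence the NE whenever the NE is unique. Global rigidity makes the solution unique but does not exclude other NE. A natural next question is which geometric conditions on the network do exclude them.

\appendices

\section{Proof of Lemma~\ref{unique}}\label{app-lemma}

A solution $\bx$, together with the anchors, has the same edge lengths as the true placement. By global rigidity, $\|x_i-x_l^\star\|=\|x_i^\star-x_l^\star\|$ for every player $i$ and every anchor $l$. If $x_i\ne x_i^\star$, all anchors lie on the hyperplane of points equidistant from $x_i$ and $x_i^\star$. This is impossible for $n+1$ generic points. \hfill$\square$

\section{Proof of Proposition~\ref{potential}}\label{app-prop}

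The difference $\Phi-J_i$ involves only edges not incident to $i$, so $\Phi$ is a potential. Since $\Phi=\|r\|^2$ vanishes at $\xs\in\bO$, its minimizers over $\bO$ are the zeros of $r$ in $\bO$. At such a point all the nonnegative payoffs $J_i$ vanish, so the point is an NE. \hfill$\square$

\section{Proofs of Corollaries~\ref{verbatim} and~\ref{box}}\label{app-cor}

Part i) of Corollary~\ref{verbatim} is contained in Theorem~\ref{main}. Part ii) follows by adding Proposition~\ref{potential} and Lemma~\ref{unique}. For part iii), $\xs$ is always an optimal NE, so a unique NE is optimal and Theorem~\ref{main} applies.

For Corollary~\ref{box}, each $r_{ij}$ is convex, so $[0,W]^q$ has both properties in \eqref{domain}. The proof of Theorem~\ref{main} therefore applies unchanged. At any stationary point, \eqref{statb} with $\sigma=0$ gives the first inequality in
\begin{equation*}
\tfrac12\|\sd\|^2\le(\sd)\T r(\xd)\le(\sd)\T r(\xs)=0,
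\end{equation*}
and \eqref{stata} with \eqref{tangent} gives the second. Hence $\sd=0$. \hfill$\square$

\section{Proof of Proposition~\ref{example}}\label{app-example}

We use an elementary fact. Suppose that continuous functions on a compact set converge uniformly to a function with a unique minimizer. Then their minimizers converge to that point, since every cluster point minimizes the limit.

Let $B\subset[-3,3]^2$ be the closed unit disk centered at $y$. For $w\in B$ we have $\|w-y\|^4\le\|w-y\|^2$, so \eqref{sos} gives $g(w)\ge27+\|w-y\|^2$. For the placement \eqref{data},
\begin{equation*}
\Phi(\bx)=g(x_1)+g(x_2)+\|x_1-x_2\|^4,
\end{equation*}
so $\bx^\circ$ is the unique minimizer of $\Phi$ on $B\times B$.

Take any sequence of placements converging to \eqref{data}. For large $k$, the $k$-th graph is complete and the true profile lies in $\bO$. The corresponding potentials $\Phi^k$ and payoffs $J_i^k$ converge uniformly on $\bO$ to $\Phi$ and $J_i$.

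Let $\bx^k$ minimize $\Phi^k$ on $B\times B$. By the fact above, $\bx^k\to\bx^\circ$. Next, let $w_i^k$ minimize $J_i^k(\cdot,\bx^k_{-i})$ on $\Omega_i$. These functions converge uniformly on $\Omega_i$ to the function in \eqref{sos}, so $w_i^k\to y$.

For large $k$ we therefore have $w_i^k\in B$, and so $\Phi^k(\bx^k)\le\Phi^k(w_i^k,\bx_{-i}^k)$. As $\Phi^k$ is a potential,
\begin{equation*}
J_i^k(\bx^k)\le J_i^k(w_i^k,\bx_{-i}^k)=\min_{w\in\Omega_i}J_i^k(w,\bx_{-i}^k),\quad i=1,2.
\end{equation*}
Thus $\bx^k$ is an NE. Since $\Phi^k(\bx^k)\to54$, it is not optimal for large $k$, and it violates (C) by Theorem~\ref{main}.

The sequence was arbitrary, so the conclusion holds on a neighborhood of \eqref{data}. That neighborhood contains generic placements. They satisfy Assumption~\ref{rigid}, because the graph is complete and $M=n+1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{akyildiz} I.~F. Akyildiz, W.~Su, Y.~Sankarasubramaniam, and E.~Cayirci, ``Wireless sensor networks: A survey,'' \emph{Computer Networks}, vol.~38, no.~4, pp.~393--422, 2002.

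\bibitem{mao} G.~Mao, B.~Fidan, and B.~D.~O. Anderson, ``Wireless sensor network localization techniques,'' \emph{Computer Networks}, vol.~51, no.~10, pp.~2529--2553, 2007.

\bibitem{xu} G.~Xu, G.~Chen, Y.~Hong, B.~Fidan, T.~Parisini, and K.~H. Johansson, ``Global solution to sensor network localization: A non-convex potential game approach and its distributed implementation,'' arXiv:2401.02471, 2024.

\bibitem{monderer} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, no.~1, pp.~124--143, 1996.

\bibitem{xuecc} G.~Xu, G.~Chen, Y.~Hong, B.~Fidan, T.~Parisini, and K.~H. Johansson, ``Non-convex potential games for finding global solutions to sensor network localization,'' in \emph{Proc. European Control Conference}, 2024, arXiv:2311.03326.

\bibitem{xunoisy} G.~Xu, G.~Chen, B.~Fidan, Y.~Hong, H.~Qi, T.~Parisini, and K.~H. Johansson, ``A multi-player potential game approach for sensor network localization with noisy measurements,'' arXiv:2407.04608, 2024.

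\bibitem{gaostrang} D.~Y. Gao and G.~Strang, ``Geometric nonlinearity: Potential energy, complementary energy, and the gap function,'' \emph{Quarterly of Applied Mathematics}, vol.~47, pp.~487--504, 1989.

\bibitem{ruan} N.~Ruan and D.~Y. Gao, ``Global optimal solutions to general sensor network localization problem,'' \emph{Performance Evaluation}, 2014, arXiv:1302.3673.

\bibitem{zalinescu} C.~Z\u{a}linescu, ``On unconstrained optimization problems solved using CDT and triality theory,'' arXiv:1810.09009, 2018.

\bibitem{park} M.-C. Park, Z.~Sun, B.~D.~O. Anderson, and H.-S. Ahn, ``Stability analysis on four agent tetrahedral formations,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2014.

\bibitem{kwon} S.-H. Kwon and H.-S. Ahn, ``Generalized weak rigidity: Theory, and local and global convergence of formations,'' arXiv:1809.02562, 2018.

\bibitem{connelly} R.~Connelly, ``Rigidity and energy,'' \emph{Inventiones Mathematicae}, vol.~66, pp.~11--33, 1982.

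\bibitem{lei} M.~Lei, J.~Zhang, and Y.~Ye, ``Blessing of high-order dimensionality: From non-convex to convex optimization for sensor network localization,'' arXiv:2308.02278, 2023.

\bibitem{song} M.~Song, D.~Gon\c{c}alves, W.~L. Jung, C.~Lavor, A.~Mucherino, and H.~Wolkowicz, ``On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems,'' \emph{Linear Algebra and its Applications}, vol.~727, pp.~234--267, 2025.

\bibitem{criscitiello} C.~Criscitiello, A.~D. McRae, Q.~Rebjock, and N.~Boumal, ``Sensor network localization has a benign landscape after low-dimensional relaxation,'' \emph{Mathematical Programming}, 2026, arXiv:2507.15662.

\bibitem{eren} T.~Eren, D.~K. Goldenberg, W.~Whiteley, Y.~R. Yang, A.~S. Morse, B.~D.~O. Anderson, and P.~N. Belhumeur, ``Rigidity, computation, and randomization in network localization,'' in \emph{Proc. IEEE INFOCOM}, 2004.

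\end{thebibliography}

\end{document}
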